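# The variations of cost for double integral equations, from one increment identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Belbas's formulas for the first and second variations of the cost in the control of double Fredholm and Volterra integral equations. As in the original statements, the data are smooth, and a co-state and the first variation of the state are taken to exist. Both formulas follow from one algebraic identity and Taylor's formula, without differentiating the state equation. When the linearized Fredholm equation has a bounded resolvent kernel, we also deduce second-order optimality conditions and a pointwise minimum principle.

## 1. Double integral equations and their variations.

This paper concerns the control system

$$\varphi(x)=\varphi_0(x)+\int_G f_1(x,y,w(y))\,dy+\tfrac12\int_G\int_G f_2(x,y,z,w(y),w(z))\,dy\,dz \tag{1.1}$$

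with the cost

$$J(w):=\int_G F_1(x,w(x))\,dx+\tfrac12\int_G\int_G F_2(x,z,w(x),w(z))\,dx\,dz. \tag{1.2}$$

The set $G\subset R^d$ is bounded and open, and $w=(\varphi,u)$ collects the state $\varphi(x)\in R^n$ and the control $u(x)\in R^m$.

The problem was introduced by Belbas [B]. The main results of that paper, Theorems 3.1 and 4.1, express $\delta J$ and $\delta^2J$ through a Hamiltonian $H$ and an ancillary Hamiltonian $h_2$. We prove them below under the same numbers.

The proof in [B], the only one we know for this problem, differentiates (1.1) and (1.2) twice. At the second order it obtains two expansions of thirteen terms each, combines them by means of the co-state, and cancels $\delta^2\varphi$. The standard alternative is the Lagrangian calculus in Banach spaces [HPUU, Section 1.6], used for single Volterra equations in [BVD]. There one shows that the operators and the control-to-state map are twice differentiable, and reduces the Hessian of the cost to that of the Lagrangian. For (1.1), that Hessian would still have to be calculated and sorted into its $H$ and $h_2$ parts.

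We do the sorting before taking any derivative. The increment of $J$ is exactly a term linear in the increment of the control, plus a Taylor remainder of $H$, plus a mixed difference of $h_2$. The two theorems are the first two orders of this identity. The proof uses no variational equation, no $\delta^2\varphi$, no inverse operator, and no differential calculus in function spaces.

The ingredients are classical. Adjoining the state equation to the cost is Lagrange's device, which [B] uses to discover $H$. The use of finite increments goes back to Weierstrass and, in control theory, to Rozonoer [R]. See [MK] for first and second variations of Volterra-type systems by the increment method, and [PS] for exact increment formulas of another kind. Splitting a symmetric kernel into one-variable parts and a mixed difference is the anchored form [KSWW] of Hoeffding's decomposition [H]. Our contribution is to observe that this splitting produces precisely the two Hamiltonians of [B].

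The proof occupies Sections 2–4. Sections 5 and 6 contain consequences.

## 2. Hypotheses and notation.

An *admissible pair* is a bounded measurable $w=(\varphi,u)$ satisfying (1.1). The letters $a,b\in R^{n+m}$ stand for values of $w$, and $\nabla_\varphi,\nabla_u$ are the two blocks of the row vector $\nabla_a$. The value of a bilinear form $M$ on $p,q$ is written $M(p\otimes q)$. The norm of $L^p(G)$ is $\|\cdot\|_p$, and integrals without limits extend over $G$.

For $k=1$ or $2$, we give the smoothness assumption of [B] the following precise form.

**(C$_k$)** The function $\varphi_0$ is bounded and measurable. The functions $f_1,f_2,F_1,F_2$ are measurable, and of class $C^k$ in $(a,b)$. On bounded sets of $(a,b)$, their derivatives of orders $0,\dots,k$ are bounded and uniformly continuous in $(a,b)$, uniformly in $x,y,z$.

This holds whenever the data and these derivatives are continuous up to the boundary of $G$. As in [B], symmetrization leaves (1.1) and (1.2) unchanged and allows us to suppose

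$$f_2(y,x,z,a,b)=f_2(y,z,x,b,a),\qquad F_2(x,z,a,b)=F_2(z,x,b,a).$$

Fix an admissible pair $w$. For a bounded measurable function $\psi$, whose values are row vectors with $n$ components, put

$$\begin{aligned}
h_1(x,a)&:=F_1(x,a)+\int\psi(y)f_1(y,x,a)\,dy,\\
h_2(x,z,a,b)&:=F_2(x,z,a,b)+\int\psi(y)f_2(y,x,z,a,b)\,dy,\\
H(x,a)&:=h_1(x,a)+\int h_2(x,z,a,w(z))\,dz.
\end{aligned} \tag{2.1}$$

Then $H$ and $h_2$ are the Hamiltonians (3.8) and (4.3) of [B], with the fixed arguments $w(\cdot),\psi(\cdot)$ suppressed. They inherit the regularity (C$_k$) by differentiation under the integral sign, and $h_2$ has the symmetry of $F_2$. Derivatives written without arguments are evaluated along $w$. We call $\psi$ a *co-state* if

$$\psi(x)=\nabla_\varphi H(x,w(x)). \tag{2.2}$$

Variations are Taylor coefficients, as in [B, Remark 4.1]. For a family $X_\varepsilon$ of numbers or bounded functions,

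$$X_\varepsilon=X+\varepsilon\,\delta X+o(\varepsilon),\qquad\text{respectively}\qquad X_\varepsilon=X+\varepsilon\,\delta X+\tfrac12\varepsilon^2\,\delta^2X+o(\varepsilon^2),$$

with bounded coefficients and uniform remainders.

**Example 2.1.** The formulas of [B] presuppose that $\psi$ and $\delta\varphi$ exist. Unique solvability of (1.1) does not guarantee this. On $G=(0,1)$, the equation $\varphi=\int(\varphi-\varphi^3+u)\,dy$ has the unique solution $\varphi=(\int u)^{1/3}$, which is not differentiable at $u=0$. For $J=\int\varphi$, equation (2.2) at $u=0$ reads $\psi=1+\int\psi$ and has no solution. Lemma 5.1 will supply both $\psi$ and $\delta\varphi$ under a resolvent hypothesis like that of [B, Section 5]. ///

## 3. The increment of the cost, and the first variation.

Let $\tilde w=(\tilde\varphi,\tilde u)$ be any admissible pair, and write $v=(\Delta\varphi,\Delta u):=\tilde w-w$. Multiply the state equation of $\tilde w$ by $\psi$, integrate, and add the cost. By Fubini's theorem,

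$$J(\tilde w)+\int\psi\,(\tilde\varphi-\varphi_0)\,dx=\int h_1(x,\tilde w(x))\,dx+\tfrac12I(\tilde w,\tilde w), \tag{3.1}$$

where $I(p,q):=\iint h_2(x,z,p(x),q(z))\,dx\,dz$. Introduce the mixed difference

$$\begin{aligned}D(x,z):={}&h_2(x,z,\tilde w(x),\tilde w(z))-h_2(x,z,\tilde w(x),w(z))\\&-h_2(x,z,w(x),\tilde w(z))+h_2(x,z,w(x),w(z)).\end{aligned}$$

Since $I(p,q)=I(q,p)$, we have

$$\tfrac12I(\tilde w,\tilde w)-\tfrac12I(w,w)=I(\tilde w,w)-I(w,w)+\tfrac12\iint D\,dx\,dz.$$

Subtract from (3.1) the same equality for $w$. By the definition of $H$, the result is

$$J(\tilde w)-J(w)=\int\big[H(x,\tilde w(x))-H(x,w(x))-\psi\,\Delta\varphi\big]\,dx+\tfrac12\iint D\,dx\,dz. \tag{3.2}$$

When $\psi$ is a co-state, this becomes the *increment identity*

$$\boxed{\,J(\tilde w)-J(w)=\int\nabla_uH\,\Delta u\,dx+\int E\,dx+\tfrac12\iint D\,dx\,dz\,} \tag{3.3}$$

with the Taylor remainder $E(x):=H(x,\tilde w(x))-H(x,w(x))-\nabla_aH(x,w(x))\,v(x)$.

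**Theorem 3.1.** *Assume (C$_1$), and let $\psi$ be a co-state for $w$. For every family of admissible pairs $w_\varepsilon=w+\varepsilon\,\delta w+o(\varepsilon)$, the first variation of the cost exists and equals*

$$\delta J=\int\nabla_uH(x,w(x))\,\delta u(x)\,dx. \tag{3.4}$$

**Proof:** Take $\tilde w=w_\varepsilon$, so that $v=O(\varepsilon)$. We have

$$E=\int_0^1\big[\nabla_aH(x,w(x)+sv(x))-\nabla_aH(x,w(x))\big]v(x)\,ds,$$

$$D=\int_0^1\Big[\nabla_ah_2(x,z,w(x)+sv(x),b)\Big]_{b=w(z)}^{b=w(z)+v(z)}v(x)\,ds.$$

Both brackets tend to zero uniformly. Hence $E$ and $D$ are $o(\varepsilon)$, and (3.3) gives (3.4). ///

## 4. The second variation.

The leading parts of $E$ and $D$ make up a bounded quadratic form on $L^2(G;R^{n+m})$:

$$Q(v):=\int\nabla_{aa}H\,(v(x)\otimes v(x))\,dx+\iint\nabla_{ab}h_2\,(v(x)\otimes v(z))\,dx\,dz.$$

**Theorem 4.1.** *Assume (C$_2$), and let $\psi$ be a co-state for $w$. Let $w_\varepsilon=w+\varepsilon\,\delta w+o(\varepsilon)$ be admissible pairs whose controls have a second variation $\delta^2u$. Then the second variation of the cost exists and equals*

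$$\delta^2J=\int\nabla_uH(x,w(x))\,\delta^2u(x)\,dx+Q(\delta w). \tag{4.1}$$

**Proof:** Taylor's formula for $E$, and the fundamental theorem of calculus in each variable for $D$, give

$$\begin{aligned}
E&=\int_0^1(1-s)\,\nabla_{aa}H(x,w(x)+sv(x))\,(v(x)\otimes v(x))\,ds,\\
D&=\int_0^1\!\!\int_0^1\nabla_{ab}h_2(x,z,w(x)+sv(x),w(z)+tv(z))\,(v(x)\otimes v(z))\,ds\,dt.
\end{aligned} \tag{4.2}$$

As $\|v\|_\infty\to0$, these second derivatives tend uniformly to their values at $s=t=0$. Since $\|v\|_1^2\le|G|\,\|v\|_2^2$, identity (3.3) yields

$$J(\tilde w)-J(w)=\int\nabla_uH\,\Delta u\,dx+\tfrac12Q(v)+o(\|v\|_2^2)\qquad(\|v\|_\infty\to0). \tag{4.3}$$

Insert $\Delta u=\varepsilon\,\delta u+\tfrac12\varepsilon^2\delta^2u+o(\varepsilon^2)$ in the first term, and $v=\varepsilon\,\delta w+o(\varepsilon)$ in the other two. The total error is $o(\varepsilon^2)$, and the coefficient of $\tfrac12\varepsilon^2$ is (4.1). ///

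**Remark 4.1.** Written in the blocks $\delta w=(\delta\varphi,\delta u)$, formula (4.1) is

$$\begin{aligned}
\delta^2J={}&\int\nabla_uH\,\delta^2u\,dx\\
&+\int\big\{\nabla_{\varphi\varphi}H(\delta\varphi\otimes\delta\varphi)+2\nabla_{\varphi u}H(\delta\varphi\otimes\delta u)+\nabla_{uu}H(\delta u\otimes\delta u)\big\}\,dx\\
&+\iint\big\{\nabla_{\varphi(x)\varphi(z)}h_2\,(\delta\varphi(x)\otimes\delta\varphi(z))+2\nabla_{\varphi(x)u(z)}h_2\,(\delta\varphi(x)\otimes\delta u(z))\\
&\qquad\qquad+\nabla_{u(x)u(z)}h_2\,(\delta u(x)\otimes\delta u(z))\big\}\,dx\,dz,
\end{aligned}$$

because the two cross terms of $h_2$ have equal integrals by symmetry. This is formula (4.4) of [B]. The cross term of the double integral is printed there with $\delta u(x)$, a misprint for $\delta u(z)$, as formulas (4.2) and (7.9) of [B] show.

**Remark 4.2.** The existence of $\delta^2\varphi$, which [B] uses, has not been assumed. Also, the proofs use nothing about $G$ except that it is a finite measure space.

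## 5. Conditions for optimality for Fredholm equations.

In this section we assume (C$_2$). The linearization of (1.1) along $w$ has the bounded kernels

$$\big[A(x,y)\ \ B(x,y)\big]:=\nabla_af_1(x,y,w(y))+\int\nabla_af_2(x,y,z,w(y),w(z))\,dz.$$

We use the same letter for a kernel and its integral operator. We suppose that $A$ has a bounded resolvent kernel $S$, so that $S=A+AS=A+SA$, and we put $\Lambda:=(1+S)B$.

**Lemma 5.1.** *Under these assumptions a co-state exists. For each $M$ there is a constant $C$ such that:*

*(i) every control $\tilde u$ with $\|\Delta u\|_\infty\le M$ and $\|\Delta u\|_1$ small enough belongs to an admissible pair with $\|\Delta\varphi\|_\infty\le C\|\Delta u\|_1$;*

*(ii) every admissible pair with $\|v\|_\infty\le M$ satisfies $\|\Delta\varphi-\Lambda\Delta u\|_\infty\le C\|v\|_2^2$.*

**Proof:** Equation (2.2) has the form $\psi(x)=p(x)+\int\psi(y)A(y,x)\,dy$, with $p$ bounded and independent of $\psi$. It is solved by $p(x)+\int p(y)S(y,x)\,dy$.

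Let $N(w)$ denote the right-hand side of (1.1). The pair $(\varphi+\zeta,\tilde u)$ is admissible exactly when $\zeta$ is a fixed point of

$$\Gamma(\zeta):=(1+S)\big[N(\varphi+\zeta,\tilde u)-N(\varphi,u)-A\zeta\big].$$

The functions $f_1,f_2$ and their first derivatives are Lipschitz in $(a,b)$ on bounded sets. Thus, in $L^\infty$ and for $\|\zeta\|_\infty\le1$,

$$\|\Gamma(0)\|_\infty\le C_1\|\Delta u\|_1,\qquad\|\Gamma'(\zeta)\|\le C_2(\|\zeta\|_\infty+\|\Delta u\|_1).$$

For small $\|\Delta u\|_1$, therefore, $\Gamma$ has Lipschitz constant at most $\frac12$ on the ball $\|\zeta\|_\infty\le2C_1\|\Delta u\|_1$ and maps that ball into itself. The contraction principle gives (i).

Taylor's formula for $f_1,f_2$ gives $\|\Delta\varphi-A\Delta\varphi-B\Delta u\|_\infty\le C_3\|v\|_2^2$. Applying $1+S$ proves (ii). ///

The usual two-norm argument (cf. [T]) and the usual needle variations can now be applied to (4.3) and (3.2). Local minimality refers to the norm $\|\cdot\|_\infty$ on admissible pairs.

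**Theorem 5.1.** *Assume (C$_2$) and the existence of a bounded resolvent kernel along $w$.*

*(a) If $w$ is a local minimizer, with no constraints on the control, then $\nabla_uH=0$ a.e. and $Q(\Lambda U,U)\ge0$ for all bounded $U$.*

*(b) If $\nabla_uH=0$ a.e. and, for some $\gamma>0$, $Q(\Lambda U,U)\ge\gamma\|U\|_2^2$ for all bounded $U$, then $w$ is a strict local minimizer.*

*(c) If $w$ minimizes $J$ among the admissible pairs whose controls take values in a set $\Omega\subset R^m$, then, for almost every $x$,*

$$H(x,\varphi(x),u(x))=\min_{\xi\in\Omega}H(x,\varphi(x),\xi).$$

**Proof:** (a) By Lemma 5.1, the controls $u+\varepsilon U$ have states $\varphi+\varepsilon\Lambda U+O(\varepsilon^2)$. Minimality forces $\delta J=0$ and $\delta^2J\ge0$ for every $U$. Apply Theorems 3.1 and 4.1.

(b) As $\|v\|_\infty\to0$, Lemma 5.1(ii) gives $v=(\Lambda\Delta u,\Delta u)+o(\|v\|_2)$ in $L^2$. Hence $\|v\|_2=O(\|\Delta u\|_2)$, and (4.3) gives $J(\tilde w)-J(w)\ge(\frac\gamma2-o(1))\|\Delta u\|_2^2$. This is positive for small $v\ne0$.

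(c) Fix $\xi\in\Omega$. Suppose that $H(x,\varphi(x),\xi)-H(x,w(x))\le-\gamma<0$ on a set of positive measure. Choose a subset $K$ of small measure $\varepsilon$, and let $\tilde u=\xi$ on $K$ and $\tilde u=u$ elsewhere. Lemma 5.1(i) provides a state with $\|\Delta\varphi\|_\infty=O(\varepsilon)$, so $\|v\|_1=O(\varepsilon)$.

By (4.2), $|D|\le C|v(x)||v(z)|$, and thus $\iint D=O(\varepsilon^2)$. The bracket in (3.2) is at most $-\gamma+O(\varepsilon)$ on $K$, and it equals $E=O(\varepsilon^2)$ off $K$. Therefore $J(\tilde w)-J(w)\le-\gamma\varepsilon+O(\varepsilon^2)<0$, a contradiction. To finish, let $\xi$ run through a countable dense subset of $\Omega$ and use the continuity of $H$ in $\xi$. ///

**Remark 5.1.** It is asserted in [B] that these problems have no pointwise extremum principle. Part (c) shows that, under the resolvent hypothesis, one does hold when the functional arguments of $H$ are kept at the optimal pair.

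**Remark 5.2.** In (b), mere positivity of the form would not suffice. The cost $\int_0^1(xu^2-u^3)\,dx$ has positive second variation at $u=0$, but it is negative for the control equal to $2\varepsilon$ on $(0,\varepsilon)$ and to $0$ elsewhere.

## 6. Double Volterra equations.

Consider, with symmetric data satisfying (C$_2$) and with $F_0$ of class $C^2$,

$$\varphi(t)=\varphi_0(t)+\int_0^tf_1(t,s,w(s))\,ds+\tfrac12\int_0^t\!\!\int_0^tf_2(t,s,\sigma,w(s),w(\sigma))\,d\sigma\,ds,$$

$$J=F_0(\varphi(T))+\int_0^TF_1(t,w(t))\,dt+\tfrac12\int_0^T\!\!\int_0^TF_2(t,\sigma,w(t),w(\sigma))\,d\sigma\,dt.$$

By Remark 4.2, this problem is already covered by Sections 3 and 4. Take $G=[0,T]\cup\{*\}$, where the extra point has mass one and carries the terminal value. Extend $f_1,f_2$ by zero when $s>t$ or $\sigma>t$. In the first argument of $\varphi_0,f_1,f_2$, read $*$ as $T$. Let $f_1,f_2,F_2$ vanish whenever a variable of integration equals $*$, and set $F_1(*,\varphi,u):=F_0(\varphi)$ and $u(*):=0$.

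Then $\varphi(*)=\varphi(T)$ and $H(*,\varphi,u)=F_0(\varphi)$. Equation (2.2) at $*$ says that $\psi(*)$ equals $\omega:=\nabla F_0(\varphi(T))$. For $t,\sigma\in[0,T]$, definition (2.1) becomes

$$\begin{aligned}
h_1(t,a)&=F_1(t,a)+\omega f_1(T,t,a)+\int_t^T\psi(s)f_1(s,t,a)\,ds,\\
h_2(t,\sigma,a,b)&=F_2(t,\sigma,a,b)+\omega f_2(T,t,\sigma,a,b)+\int_{\max(t,\sigma)}^T\psi(s)f_2(s,t,\sigma,a,b)\,ds,\\
H(t,a)&=h_1(t,a)+\int_0^Th_2(t,\sigma,a,w(\sigma))\,d\sigma.
\end{aligned}$$

These $H$ and $h_2$ are (7.5) and (7.8) of [B], apart from a summand $F_0(\varphi(T))$ in $H$ that does not depend on $a$. For a co-state and a family of admissible pairs as in Theorems 3.1 and 4.1, we obtain

$$\delta J=\int_0^T\nabla_uH\,\delta u\,dt,$$

$$\begin{aligned}\delta^2J={}&\int_0^T\nabla_uH\,\delta^2u\,dt+\nabla^2F_0\,(\delta\varphi(T)\otimes\delta\varphi(T))\\&+\int_0^T\nabla_{aa}H\,(\delta w(t)\otimes\delta w(t))\,dt+\int_0^T\!\!\int_0^T\nabla_{ab}h_2\,(\delta w(t)\otimes\delta w(\sigma))\,d\sigma\,dt.\end{aligned}$$

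These are formulas (7.7) and (7.9) of [B]. The terminal term is the contribution of the point $*$ to $Q$.
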